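\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\pf}[1]{\noindent{\bf Proof of #1:}}
\newcommand{\qed}{\hfill\rule{.1in}{.1in}\smallskip}

\title{\LARGE\bf Distributed Feedback Control of Multi-Channel Linear Systems over an Unknown Strongly Connected Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu, Wang, Fullmer and Morse proved that the spectrum of a jointly controllable, jointly observable multi-channel linear system can be assigned by a linear time-invariant distributed controller designed for a given strongly connected neighbor graph. It is shown here that the graph need not be given. In discrete or continuous time, one controller with constant gains produces the same freely chosen closed-loop spectrum for every constant, strongly connected neighbor graph on the $m$ agents. Its order is $n+O(\kappa m^{20})$, where $n$ is the dimension of the process and $\kappa$ is the largest geometric multiplicity of its eigenvalues. In discrete time it uses one exchange of messages per step. A second controller, for whose order no polynomial bound is claimed, maintains a prescribed convergence rate after the loss of any agents, provided the remaining agents are strongly connected and can jointly control and observe the process. In discrete time both results extend to known transmission delays. Three discrete-time examples mark the limits of these findings: an order quadratic in $m$ can be necessary, and stabilization can be impossible if the graph switches arbitrarily or if the delays are unknown.
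\end{abstract}

\begin{IEEEkeywords}
Multi-channel linear systems, simultaneous spectrum assignment, resilience, transmission delays.
\end{IEEEkeywords}

\section{Introduction}

A distributed controller whose gains are computed from the communication graph comes with no guarantee once a link fails, even if every agent can still reach every other. This paper asks whether linear time-invariant control must have this weakness. The process considered has $m\geq2$ channels and is described by
\begin{equation}\label{plant}
\sigma x=Ax+\sum_{i=1}^mB_iu_i,\qquad y_i=C_ix,\quad i\in\m
\end{equation}
where $x\in\R^n$, $\m=\{1,\dots,m\}$, and $\sigma$ is differentiation in continuous time and the forward shift in discrete time. Agent $i$ reads $y_i$, sets $u_i$, and receives messages from a set $\mathcal N_i$ of neighbors which includes itself. Put $a_{ij}=1$ if $j\in\mathcal N_i$ and $a_{ij}=0$ otherwise. The \emph{neighbor graph} $\N$ has an arc from $j$ to $i$ when $a_{ij}=1$. It is constant in time unless otherwise stated.

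\subsection{The Problem}

Write $B=[B_1\ \cdots\ B_m]$ and $C=\text{column}\{C_1,\dots,C_m\}$. The standing assumption is that \eqref{plant} is \emph{jointly controllable} and \emph{jointly observable}, meaning that $(A,B)$ is controllable and $(C,A)$ is observable. Individual $B_i$ and $C_i$ may be zero. The largest geometric multiplicity of an eigenvalue of $A$ is denoted by $\kappa$.

A \emph{fixed-gain controller} is a system
\begin{equation}\label{ctrl}
\sigma x_i=A_ix_i+K_iy_i+\sum_{j\neq i}a_{ij}H_{ij}x_j,\quad u_i=F_ix_i
\end{equation}
$i\in\m$, whose real matrices $A_i,K_i,H_{ij},F_i$ depend neither on time nor on $\N$. When an arc is missing, the corresponding term drops out and nothing else changes. In particular, an agent need not be able to tell a missing message from a zero message. The \emph{order} of \eqref{ctrl} is the sum of the dimensions of the $x_i$. The state matrix of the closed loop \eqref{plant}, \eqref{ctrl} is denoted by $M(\N)$.

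\smallskip
\noindent\emph{Simultaneous Spectrum Assignment Problem:} Given \eqref{plant}, find a fixed-gain controller for which $M(\N)$ has one prescribed characteristic polynomial for all strongly connected $\N$.

\subsection{Summary}

The problem is solved in \S\ref{main} by a controller of order $n+O(\kappa m^{20})$. The order is thus polynomial in $m$, although there are $2^{\Theta(m^2)}$ graphs to be dealt with. The key step is to construct a linear network which carries a signal from one agent to all the others with exactly the same transfer function on every strongly connected graph, and whose remaining modes can be placed at will.

In \S\ref{loss} agents may be lost as well. A single fixed-gain controller, of larger order, is shown to achieve a prescribed convergence rate whenever the remaining agents are strongly connected and the process is jointly controllable and observable through their channels.

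Two limitations in discrete time are proved in \S\ref{limits}. For some scalar processes every solution has order at least $2\lfloor m^2/4\rfloor$, and for some no fixed-gain controller can cope with arbitrary switching among strongly connected graphs. Finally, \S\ref{delays} extends the positive results to discrete-time networks with known delays, and shows by example that the delays cannot in general be unknown.

\subsection{Background}

The closest earlier work is that of Liu, Wang, Fullmer and Morse \cite{lwfm}. For a given strongly connected graph, their Theorem 1 yields an observer-based controller of order $mn+m-1$ with any prescribed convergence rate, and their Corollary 1 gives free spectrum assignment. They also treat known delays, and they name resilience to local failures as a topic for further study. Their statement has the form ``for every graph there is a controller.'' The one proved here has the form ``there is a controller for all graphs.''

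In continuous time, independence from the graph can be obtained with high gain. The coupling gain of Kim, Lee and Shim \cite{kls} need only exceed a threshold determined by the process and the algebraic connectivity, so one gain stabilizes over all connected undirected graphs. A nonlinear version of their controller lets agents join and leave. The recent design in \cite{zycp} also uses a large coupling gain on an undirected graph. These methods do not assign the spectrum, and high gain is not available in discrete time. The resilient estimators in \cite{split,hybrid} and the controller in \cite{fiora} rely on high gain or on repeated exchanges between sampling times. The estimator in \cite{aoi} uses one exchange per step and tolerates changing graphs, but it selects among messages by comparing their ages and so is not linear and time-invariant. We know of no earlier result giving an arbitrary convergence rate in discrete time, over all strongly connected graphs, with one controller of the form \eqref{ctrl}.

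Several ideas used below come from elsewhere. The view of a network as a linear compensator, and the role of $\kappa$, appear in \cite{wcn}. Linear network codes which survive link failures were introduced in \cite{km}; there the decoders depend on the failure pattern. Exact linear consensus on a known graph is studied in \cite{hjov}. Our main tool is the isolation lemma of Mulmuley, Vazirani and Vazirani \cite{mvv}. Fixing polynomially many isolating weightings for all graphs at once, and converting isolated counts into an exact zero-one value by multiplication, are techniques from complexity theory \cite{ra,arz}. Those computations may inspect any arc at any time. The additional difficulty here is that a signal can learn of an arc only by crossing it.

\section{Spectrum Assignment Without Knowledge of the Graph}\label{main}

The plan is to collect the measurements at one agent, apply an ordinary compensator there, and broadcast the result. On a known graph, collecting and broadcasting can be done along spanning trees. On an unknown graph a signal must be sent along many routes, and the number of copies which arrive then depends on the graph. This section explains how to cancel that dependence exactly.

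\subsection{Networks}

A \emph{network} is a linear system whose state is divided among the agents and whose state matrix has $ij$th block $a_{ij}A^{ij}$, with the $A^{ij}$ independent of $\N$. Each input and each output is \emph{located} at one agent. An input enters only that agent's equation, through a constant matrix, and an output is a constant linear function of that agent's state. A fixed-gain controller is thus a network with $y_i$ and $u_i$ located at agent $i$. If outputs of networks are connected to inputs located at the same agent, directly or through proper linear systems belonging to that agent, the result is again a network.

We will often use the following consequence of the Schur complement formula. If a proper system with characteristic polynomial $\psi$ and transfer matrix $K(z)$ is placed in feedback with a strictly proper system $(C,A,B)$, the closed-loop characteristic polynomial is
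\begin{equation}\label{schur}
\psi(z)\det\big(zI-A-BK(z)C\big).
\end{equation}

\subsection{Broadcasting and Collecting}

Define
\begin{equation}\label{const}
L=16m^7,\ \ w=8m^5,\ \ \ell=L+1,\ \ b=\tfrac12mwL(L+1).
\end{equation}
Fix $q\in\m$. For any neighbor graph, let $\epsilon_i=1$ if $i$ lies in the strongly connected component of $q$, and let $\epsilon_i=0$ otherwise.

\begin{proposition}\label{net}
Let $\alpha\in\R$, let $\chi(z)=(z-\alpha)^\ell$, and let $\beta$ be a real monic polynomial of degree $b$. There are two networks with the following properties for every $\N$, strongly connected or not.
\begin{enumerate}
\item The \emph{broadcasting network} has a scalar input at $q$ and a scalar output at each agent. Its transfer function to the output at $i$ is $\epsilon_i/\chi$.
\item The \emph{collecting network} has a scalar input at each agent and a scalar output at $q$. Its transfer function from the input at $i$ is $\epsilon_i/\chi$.
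\item Each has characteristic polynomial $\chi\beta$.
\end{enumerate}
\end{proposition}

The main result follows from this proposition.

\begin{theorem}\label{thm1}
Let \eqref{plant} be jointly controllable and jointly observable, in discrete or continuous time, and let
\[
\nu=n-1+2\kappa(b+2\ell)=n+O(\kappa m^{20}).
\]
For each real monic polynomial $\pi$ of degree $n+\nu$ there is a fixed-gain controller of order $\nu$ such that
\[
\det\big(zI-M(\N)\big)=\pi(z)
\]
for every strongly connected neighbor graph $\N$ on $\m$.
\end{theorem}

The choice $\pi=z^{n+\nu}$ and the Cayley--Hamilton theorem give the following.

\begin{corollary}\label{dead}
In discrete time there is a fixed-gain controller of order $\nu$ with this property. Let the graph vary with time in any manner. Once it has equaled one strongly connected graph for $n+\nu$ consecutive steps, the closed-loop state is zero and remains zero.
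\end{corollary}

\begin{remark}
As in \cite{lwfm}, the design is centralized: it uses $m$, the agents' labels, and all the matrices in \eqref{plant}. When the graph is known, the controller of \cite{lwfm} has much smaller order unless $n$ is very large, and it supplies state estimates, which ours does not. Proposition \ref{lower} will show that its order $mn+m-1$ cannot in general be retained when the graph is unknown.
\end{remark}

\subsection{Analysis}

We begin with the combinatorial ingredient. The isolation lemma \cite[Lemma 1]{mvv} states the following. Let a nonempty family of subsets of an $N$-element set be given, and let the elements receive independent weights, uniform on $\{1,\dots,2N\}$. Then with probability at least $1/2$, exactly one member of the family has minimum total weight.

Put $h=2m-2$ and $W=2hm$. For $i\in\m$ and $1\leq s\leq m-1$, let $\Gamma(\N,i,s)$ be the set of walks $\gamma=(\gamma_0,\dots,\gamma_h)$ in $\N$ for which
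\[
\gamma_0=\gamma_h=i,\qquad \gamma_{h-s}=q.
\]
Self-arcs may be used. Since $h-s\geq m-1$, this set is nonempty if and only if $\epsilon_i=1$ and the distance from $q$ to $i$ is at most $s$. A \emph{weighting} is a map $\omega:\{1,\dots,h\}\times\m\to\{1,\dots,W\}$. It gives $\gamma$ the weight $\sum_{\tau=1}^h\omega(\tau,\gamma_\tau)$.

\begin{lemma}\label{iso}
There is a list of $m^2$ weightings such that, whenever $\Gamma(\N,i,s)$ is nonempty, there are a weighting in the list and an integer $k\in\{1,\dots,hW\}$ for which exactly one walk in $\Gamma(\N,i,s)$ has weight $k$.
\end{lemma}

\pf{Lemma \ref{iso}} Choose the weightings independently and uniformly. A walk in $\Gamma(\N,i,s)$ is determined by the subset $\{(\tau,\gamma_\tau):1\leq\tau\leq h\}$ of a set with $hm$ elements. By the isolation lemma, the list fails for a given triple $(\N,i,s)$ with probability at most $2^{-m^2}$. There are $2^{m(m-1)}m(m-1)$ triples. The probability of any failure is therefore at most $m(m-1)2^{-m}\leq3/4$. \qed

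The next lemma gives a fixed sequence of linear exchanges which broadcasts a number exactly. Let $e_1$ be the first unit vector in $\R^w$, and let $'$ denote transposition.

\begin{lemma}\label{prog}
There are real $w\times w$ matrices $P_r^{ij}$, $1\leq r\leq L$, $i,j\in\m$, such that for every $\N$ the vectors defined by $p_{0,q}=e_1$, $p_{0,i}=0$ for $i\neq q$, and
\begin{equation}\label{rec}
p_{r,i}=\sum_{j=1}^ma_{ij}P_r^{ij}p_{r-1,j}
\end{equation}
satisfy $e_1'p_{L,i}=\epsilon_i$ for all $i\in\m$.
\end{lemma}

\pf{Lemma \ref{prog}} Regard the entries of agent $\mu$'s vector as registers. The first is called $\phi_\mu$. The others are called $g_\mu(i,j,c)$, where $i,j\in\m$ and $0\leq c\leq hW$; a register with $c<0$ is read as zero. Initially $\phi_q=1$ and all other registers are zero.

The computation has stages $s=1,\dots,m-1$. Stage $s$ contains one round for each pair $(\omega,k)$, in any order, where $\omega$ is in the list of Lemma \ref{iso} and $1\leq k\leq hW$. A round consists of the following $h+2$ steps, each performed by all agents simultaneously. The $\phi_\mu$ change only in the last step.
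\begin{enumerate}
\item Agent $i$ sets $g_i(i,j,0)\leftarrow a_{ij}\phi_j-\phi_i$ for each $j$, and sets its other $g$ registers to zero.
\item For $\tau=1,\dots,h$, agent $\mu$ sets
\[
g_\mu(i,j,c)\leftarrow\sum_{\bar\mu=1}^ma_{\mu\bar\mu}\,g_{\bar\mu}\big(i,j,c-\omega(\tau,\mu)\big).
\]
There are two exceptions. The register is set to zero if $\tau=h-s$ and $\mu\neq q$, or if $\tau=h-1$ and $\mu\neq j$.
\item Agent $i$ sets $\phi_i\leftarrow\phi_i+\sum_jg_i(i,j,k)$.
\end{enumerate}
Every step has the form \eqref{rec}, with matrices independent of $\N$. There are $1+m^2(hW+1)\leq w$ registers per agent, and the number of steps is
\[
(m-1)m^2hW(h+2)=16m^4(m-1)^3\leq L.
\]
Add unused registers and identity steps to reach $w$ and $L$.

Consider one round. Let $N_{ij}$ be the number of walks in $\Gamma(\N,i,s)$ with weight $k$ and $\gamma_{h-1}=j$. Step 2 carries the value loaded in step 1 along all such walks, so at its end
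\[
g_i(i,j,k)=N_{ij}(a_{ij}\phi_j-\phi_i).
\]
If $N_{ij}\neq0$ then $a_{ij}=1$, because the walks counted end with the arc from $j$ to $i$. The effect of the round is therefore
\begin{equation}\label{round}
\phi_i\leftarrow\phi_i+\sum_jN_{ij}(\phi_j-\phi_i).
\end{equation}
If $\epsilon_i=0$, all the $N_{ij}$ vanish in every round, and $\phi_i$ remains zero.

Let $V_s$ be the set of $i$ with $\epsilon_i=1$ whose distance from $q$ is at most $s$. We claim that $\phi_i=1$ on $V_s$ after stage $s$. This holds initially for $V_0=\{q\}$. Suppose that $\phi_j=1$ on $V_{s-1}$ at the start of a round of stage $s$. If $N_{ij}\neq0$, then $j$ lies on a closed walk through $q$, and is reached $s-1$ steps after $q$. Hence $j\in V_{s-1}$, and \eqref{round} becomes
\begin{equation}\label{err}
1-\phi_i\leftarrow\Big(1-\sum_jN_{ij}\Big)(1-\phi_i).
\end{equation}
In particular, a register equal to one stays equal to one, so \eqref{err} applies in every round of the stage. For $i\in V_s$, Lemma \ref{iso} provides a round in which $\sum_jN_{ij}=1$, and that round makes $\phi_i=1$. This proves the claim. The lemma follows because $V_{m-1}=\{i:\epsilon_i=1\}$. \qed

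To obtain a time-invariant system, we give each step of \eqref{rec} its own layer of states. Each layer is told both the value it should hold and the result of applying $\sigma$ to that value. This is what leaves its eigenvalues free.

\pf{Proposition \ref{net}} Let $\tilde u$ be the input. Agent $q$ realizes $\chi(\sigma)v=\tilde u$ with states $v,\sigma v,\dots,\sigma^Lv$. For $0\leq k\leq L$, write $\xi_{0,q}^k=e_1\sigma^kv$, and $\xi_{0,j}^k=0$ for $j\neq q$. For $1\leq r\leq L$ and $0\leq k\leq L-r$, agent $i$ has a state $\xi_{r,i}^k\in\R^w$ governed by
\begin{equation}\label{layer}
\sigma\xi_{r,i}^k=\Xi_{r,i}^k\big(\xi_{r,i}^k-\eta_{r,i}^k\big)+\eta_{r,i}^{k+1}
\end{equation}
where
\begin{equation}\label{eta}
\eta_{r,i}^k=\sum_{j=1}^ma_{ij}P_r^{ij}\xi_{r-1,j}^k,\qquad0\leq k\leq L-r+1.
\end{equation}
The output at $i$ is $e_1'\xi_{L,i}^0$. These equations define a network.

Its state matrix is block triangular. The diagonal blocks are a companion matrix of $\chi$ and the $b/w$ matrices $\Xi_{r,i}^k$. Since $w$ is even, $\beta$ is a product of $b/w$ real monic polynomials of degree $w$. Take the $\Xi_{r,i}^k$ to be their companion matrices. The characteristic polynomial is then $\chi\beta$ for every $\N$.

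We claim that the transfer function from $\tilde u$ to $\xi_{r,i}^k$ is $z^kp_{r,i}/\chi$. This is true for $r=0$. If it is true for $r-1$, then by \eqref{rec} the transfer function to $\eta_{r,i}^k$ is $z^kp_{r,i}/\chi$. By \eqref{layer}, the one to $\xi_{r,i}^k$ is
\[
(zI-\Xi_{r,i}^k)^{-1}\big(z^{k+1}I-z^k\Xi_{r,i}^k\big)p_{r,i}/\chi=z^kp_{r,i}/\chi.
\]
This proves the claim, and Lemma \ref{prog} gives the first assertion.

Let $a_{ij}A^{ij}$ be the blocks of the network just constructed. Form the network with blocks $a_{ij}(A^{ji})'$, and with the input and output matrices transposed and interchanged. On the graph $\N$, it is the dual of the broadcasting network on the graph obtained by reversing all arcs of $\N$. Reversal does not change the $\epsilon_i$, so this is the required collecting network. \qed

It remains to check that the filters $1/\chi$ introduce no fixed eigenvalues.

\begin{lemma}\label{casc}
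There are real matrices $T_i$ with $\kappa$ columns and $G_i$ with $\kappa$ rows such that $\hat B=\sum_iB_iT_i$ and $\hat C=\sum_iG_iC_i$ have the following property. For all but finitely many $\alpha\in\R$ and all positive integers $k_1,k_2$, the cascade
\begin{equation}\label{cascade}
\begin{gathered}
(\sigma-\alpha)^{k_1}v=\tilde u,\qquad\sigma x=Ax+\hat Bv,\\
(\sigma-\alpha)^{k_2}\tilde y=\hat Cx
\end{gathered}
\end{equation}
of dimension $n+\kappa(k_1+k_2)$ is controllable by $\tilde u$ and observable through $\tilde y$.
\end{lemma}

\pf{Lemma \ref{casc}} For an eigenvalue $\lambda$ of $A$, let the rows of $Y_\lambda$ be a basis of the left kernel of $\lambda I-A$. The matrix $Y_\lambda B$ has full row rank and at most $\kappa$ rows. Hence some maximal minor of $Y_\lambda\hat B$ is a nonzero polynomial in the entries of the $T_i$. It follows that $(A,\hat B)$ is controllable for almost all real $T_i$. Dually, $(\hat C,A)$ is observable for almost all real $G_i$. Fix such matrices and put
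\[
Z(z)=\begin{bmatrix}zI-A&-\hat B\\ \hat C&0\end{bmatrix}.
\]
Let $\lambda$ have geometric multiplicity $\kappa$, so that $Y_\lambda\hat B$ is nonsingular. If $Z(\lambda)$ annihilates $\text{column}\{x,v\}$, then $Y_\lambda\hat Bv=0$. Thus $v=0$, and observability gives $x=0$. So $\det Z$ is not the zero polynomial. Exclude its zeros as values of $\alpha$.

Consider an eigenvector of \eqref{cascade}, with eigenvalue $\lambda$, on which $\tilde y$ vanishes. Its components are $x$ and vectors of the forms $\lambda^kv$ and $\lambda^k\tilde y$, where
\[
(\lambda-\alpha)^{k_1}v=0,\quad(\lambda I-A)x=\hat Bv,\quad\hat Cx=0.
\]
If $\lambda\neq\alpha$, then $v=0$, and $x=0$ by observability. If $\lambda=\alpha$, the same follows because $Z(\alpha)$ is nonsingular. No such eigenvector exists, so the cascade is observable. Its dual is similar to a cascade of the same kind built on $(\hat B',A',\hat C')$, and the same argument proves controllability. \qed

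We use the theorem of Brasch and Pearson \cite{bp} in the following form. Given a controllable, observable, strictly proper system of dimension $\tilde n$, any real monic polynomial of degree $2\tilde n-1$ is the closed-loop characteristic polynomial for some proper compensator of order $\tilde n-1$.\footnote{The compensator in \cite{bp} may have smaller order. It can be padded with decoupled states, since a real polynomial of odd degree has real factors of every smaller degree.}

\pf{Theorem \ref{thm1}} Choose $T_i$, $G_i$ and $\alpha$ as in Lemma \ref{casc}, with $k_1=k_2=\ell$, and put $\tilde n=n+2\kappa\ell$. Since $b$ is even and $n+\nu=2\tilde n-1+2\kappa b$, there is a factorization into real monic polynomials
\[
\pi=\pi_0\beta_1\cdots\beta_{2\kappa},\qquad\deg\pi_0=2\tilde n-1,\quad\deg\beta_j=b.
\]
Choose a compensator of order $\tilde n-1$ which assigns $\pi_0$ to \eqref{cascade}. Let $A_0$ be its state matrix and $K_0(z)$ its transfer matrix. By \eqref{schur},
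\begin{equation}\label{pi0}
\pi_0=\chi^{2\kappa}\det(zI-A_0)\det\big(zI-A-\chi^{-2}\hat BK_0\hat C\big).
\end{equation}

Take $\kappa$ collecting and $\kappa$ broadcasting networks, using each $\beta_j$ once. Agent $i$ feeds the components of $G_iy_i$ to the collecting networks. Agent $q$ passes their outputs through the compensator into the broadcasting networks. Agent $i$ obtains $u_i$ by applying $T_i$ to the vector of broadcast outputs located at $i$. This is a fixed-gain controller of order $2\kappa(\ell+b)+\tilde n-1=\nu$.

As a series connection, it has characteristic polynomial $\chi^{2\kappa}\beta_1\cdots\beta_{2\kappa}\det(zI-A_0)$. If $\N$ is strongly connected, then every $\epsilon_i=1$, and its transfer matrix $K$ satisfies $BKC=\chi^{-2}\hat BK_0\hat C$. By \eqref{schur} and \eqref{pi0}, the closed-loop characteristic polynomial is $\pi$. \qed

\noindent{\bf Construction:} Draw the weightings at random and form the $P_r^{ij}$. This step does not involve the process, and it succeeds with probability at least $1-m(m-1)2^{-m}$. Next choose $T_i$, $G_i$ and $\alpha$ generically. Finally, factor $\pi$, assign $\pi_0$ to \eqref{cascade} by centralized pole placement, and put the other factors into the matrices $\Xi_{r,i}^k$.

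\section{Loss of Agents}\label{loss}

The controller just described depends on the presence of agent $q$. This section gives one in which no agent is indispensable. Suppose that only the agents in a set $S\subset\m$ are present. For $i\notin S$, the state $x_i$ is deleted from \eqref{ctrl} and $u_i=0$. Call $S$ \emph{adequate} if \eqref{plant} is jointly controllable and jointly observable through the channels in $S$. For a prescribed $\rho>0$, let $\Omega$ be the set $\{|z|<\rho\}$ in discrete time and the set $\{\operatorname{Re}z<-\rho\}$ in continuous time.

\begin{theorem}\label{thm2}
For each $\rho>0$ there is a fixed-gain controller such that, for every adequate $S$ and every strongly connected neighbor graph on $S$, all closed-loop eigenvalues lie in $\Omega$.
\end{theorem}

The controller contains a compensator for each adequate set, and the network itself selects the right one. The compensators not selected must not become unstable. The next lemma provides for this. It is a special case of strong stabilization \cite{ybl}, and we include a direct proof.

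\begin{lemma}\label{strong}
Let $A_0$ be a real square matrix, let $\alpha\in\Omega$ be real, and let $J$ be a positive integer. There is a real matrix $R$, polynomial in $1/(z-\alpha)$, such that
\[
\det\big(zI-A_0-(z-\alpha)^{-J}R\big)\neq0\quad\text{for all }z\notin\Omega.
\]
\end{lemma}

\pf{Lemma \ref{strong}} Put $\zeta=1/(z-\alpha)$ and $E=A_0-\alpha I$. For $z\notin\Omega$, $\zeta$ lies in a fixed closed disk. The entire function $\exp\big(-\sum_{k=1}^J\zeta^kE^k/k\big)$ is invertible everywhere and agrees with $I-\zeta E$ modulo $\zeta^{J+1}$. A Taylor polynomial $U(\zeta)$ of sufficiently high degree is invertible on the disk and satisfies the same congruence. Then $R=\zeta^{-J-1}(I-\zeta E-U)$ is a polynomial in $\zeta$, and $zI-A_0-\zeta^JR=(z-\alpha)U$. \qed

\pf{Theorem \ref{thm2}} The controller is a parallel connection of branches, one for each adequate set $Q$. To construct branch $Q$, pick $q\in Q$. Apply Lemma \ref{casc} to the channels in $Q$, with $k_1=(2m+1)\ell$, $k_2=\ell$ and $\alpha\in\Omega$, and set $T_i=0$ and $G_i=0$ for $i\notin Q$. Choose a compensator $(A_0,B_0,C_0,D_0)$, with transfer matrix $K_0$, which puts the spectrum of \eqref{cascade} in $\Omega$. All networks in this branch are those of Proposition \ref{net} with $\beta=(z-\alpha)^b$.

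For $i\in\m$, connect the output at $i$ of a broadcasting network to the input at $i$ of a collecting network, leaving the other inputs at zero. This gives the transfer function $\epsilon_i\chi^{-2}$ from $q$ to $q$. Subtracting it from a filter $\chi^{-2}$ belonging to $q$ gives $(1-\epsilon_i)\chi^{-2}$. A series connection of $m$ such systems is a \emph{gate} with transfer function $\theta\chi^{-2m}$, where
\[
\theta=\prod_{i\in Q}\epsilon_i\prod_{i\notin Q}(1-\epsilon_i).
\]
Subtracting a gate from a filter $\chi^{-2m}$ belonging to $q$ gives a \emph{complementary gate}, with transfer function $(1-\theta)\chi^{-2m}$. Vector signals use one gate per component.

Let $R$ be given by Lemma \ref{strong} with $J=2m\ell$. Realize $R$ and the filters so that $\alpha$ is their only eigenvalue. The signals $G_iy_i$ are collected at $q$ to give $\tilde y$. Agent $q$ implements
\[
\sigma\xi=A_0\xi+B_0\tilde y+f
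\]
where $f$ is obtained by passing $\xi$ through $R$ and then through complementary gates. The signal $C_0\xi+D_0\tilde y$ is passed through gates and then broadcast. Agent $i$ multiplies what it receives by $T_i$ and adds the result to $u_i$.

Now fix an adequate $S$ and a strongly connected graph on it. Transfer functions between agents in $S$ are the same as if the absent agents were isolated vertices, so Proposition \ref{net} applies to them. Moreover, each broadcasting or collecting network is block triangular, and each diagonal block belongs to one agent. Its characteristic polynomial therefore remains a power of $z-\alpha$ when agents are deleted. There are three cases for branch $Q$.

\emph{Case 1: $q\notin S$.} All that remains of the branch consists of parts of broadcasting and collecting networks, with no feedback loop among them. Its eigenvalues equal $\alpha$, and its transfer matrix is zero.

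\emph{Case 2: $q\in S$ and $Q\neq S$.} The component of $q$ is $S$, so $\theta=0$ and the transfer matrix is again zero. By \eqref{schur}, the characteristic polynomial is a power of $z-\alpha$ times $\det(zI-A_0-\chi^{-2m}R)$. Its zeros lie in $\Omega$ by Lemma \ref{strong}.

\emph{Case 3: $Q=S$.} Now $\theta=1$. The characteristic polynomial is a power of $z-\alpha$ times $\det(zI-A_0)$, and the transfer matrix $K$ satisfies $BKC=\chi^{-2m-2}\hat BK_0\hat C$.

By \eqref{schur}, the closed-loop characteristic polynomial is the product of factors with no zeros outside $\Omega$ and the function
\[
\det(zI-A_0)\det\big(zI-A-\chi^{-2m-2}\hat BK_0\hat C\big)
\]
formed from the data of branch $S$. Up to a power of $z-\alpha$, this is the polynomial assigned to \eqref{cascade}. It too has no zeros outside $\Omega$. \qed

No polynomial bound on the order of this controller is claimed. There may be exponentially many adequate sets, and the degree of $R$ depends on $A_0$ and $\rho$.

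\section{Two Limitations of Fixed-Gain Control}\label{limits}

Both results of this section concern the discrete-time process
\begin{equation}\label{ex}
x(t+1)=\lambda x(t)+u_m(t),\qquad y_1(t)=x(t)
\end{equation}
in which $x$ is a scalar and all other $B_i$ and $C_i$ are zero. Suppose $\m$ is partitioned into sets $U\ni1$ and $V\ni m$, and that $\N$ has no arc from $U$ to $V$. List the states of the agents in $V$ first, then $x$, and then the states of the agents in $U$. The matrix $M(\N)$ is then block triangular, and $\lambda$ is one of its eigenvalues.

\subsection{An Order Linear in $m$ Is Not Sufficient}

\begin{proposition}\label{lower}
Let $k=\lfloor m^2/4\rfloor$ and $\lambda\geq k2^{k+1}$. A fixed-gain controller which stabilizes \eqref{ex} for every strongly connected graph has order at least $2k$.
\end{proposition}

The proof adapts the standard fact that a real polynomial representing the logical ``or'' of $k$ bits has degree at least $k$.

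\pf{Proposition \ref{lower}} Let $U=\{1,\dots,\lfloor m/2\rfloor\}$ and $V=\m\setminus U$. There are $k$ possible arcs from $U$ to $V$. For $a\in\{0,1\}^k$, let $\N_a$ contain those selected by $a$, together with every arc which does not go from $U$ to $V$. Then $\N_a$ is strongly connected if $a\neq0$. Put $f(a)=\det(\lambda I-M(\N_a))$, so that $f(0)=0$.

Suppose the order is less than $2k$. The entries of $a$ occur only in rows belonging to $V$ and in columns belonging to $U$. One of these two groups has fewer than $k$ states, so $f$ is a polynomial of degree less than $k$. Each of its monomials omits a variable, and therefore
\[
\sum_a(-1)^{a_1+\cdots+a_k}f(a)=0.
\]
Let $N\leq2k$ be the closed-loop dimension. For $a\neq0$, stability gives $(\lambda-1)^N\leq f(a)\leq(\lambda+1)^N$. There are $2^{k-1}$ vectors of odd parity and $2^{k-1}-1$ nonzero vectors of even parity. Hence
\[
\Big(\frac{\lambda-1}{\lambda+1}\Big)^N\leq1-2^{1-k}.
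\]
By Bernoulli's inequality, the left side is at least $1-4k/(\lambda+1)$, which exceeds $1-2^{1-k}$. This is a contradiction. \qed

\subsection{The Graph Cannot Switch Arbitrarily}

Corollary \ref{dead} requires the graph to stay constant for a while. Some restriction of this kind is needed.

\begin{proposition}\label{switch}
Let $m\geq3$ and $\lambda>3$. For every fixed-gain controller for \eqref{ex} and every $t\geq1$, there is a sequence of $t$ strongly connected graphs whose closed-loop transition matrix has spectral norm at least $(\lambda/3)^t$.
\end{proposition}

\pf{Proposition \ref{switch}} Obtain $\N_0$ from the complete graph by deleting the arcs from vertex 1 to the other vertices. Obtain $\N_1$, $\N_2$ and $\N_3$ by restoring, respectively, the arc to vertex 2, the arc to vertex 3, and both. These three graphs are strongly connected. Since $M$ is affine in the $a_{ij}$,
\[
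M(\N_0)=M(\N_1)+M(\N_2)-M(\N_3).
\]
Thus $M(\N_0)^t$ is a signed sum of $3^t$ transition matrices of the stated kind. Its norm is at least $\lambda^t$, because $\lambda$ is an eigenvalue of $M(\N_0)$. \qed

\section{Transmission Delays}\label{delays}

In this section time is discrete, and $x_j(t)$ in the sum in \eqref{ctrl} is replaced by $x_j(t-d_{ij})$. The $d_{ij}$ are constant integers with $0\leq d_{ij}\leq D$ and $d_{ii}=0$. As in \cite{lwfm}, the closed loop is made delay-free by lifting. Here we append to its state the last $D$ values of every $x_j$.

\subsection{Known Delays}

Suppose the designer knows the delay which each arc would have, but does not know which arcs are present.

\begin{theorem}\label{thm3}
With known delays, Theorem \ref{thm1} holds for an order $\nu=n+O(\kappa(D+1)m^{20})$, the characteristic polynomial of the lifted closed loop being $z^{D\nu}\pi(z)$. Theorem \ref{thm2} holds for the lifted closed loop without change.
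\end{theorem}

\pf{Theorem \ref{thm3}} The blocks of a network's state matrix $\mathcal A(z)$ are now $a_{ij}z^{-d_{ij}}A^{ij}$. Use $\det(zI-\mathcal A(z))$ in place of the characteristic polynomial. Formula \eqref{schur} remains valid. Taking a Schur complement with respect to the appended states shows that lifting multiplies the closed-loop determinant by one factor $z$ for each such state. Since $0\in\Omega$, it suffices to extend Proposition \ref{net}.

Put $\ell_r=(D+1)(L-r)$, and redefine
\[
\ell=\ell_0+1,\qquad b=mw\sum_{r=1}^L(\ell_r+1).
\]
In layer $r$, $0\leq r\leq L$, let $k$ range from $0$ to $\ell_r$. Keep \eqref{layer}, and replace \eqref{eta} by
\[
\eta_{r,i}^k(t)=\sum_{j=1}^ma_{ij}P_r^{ij}\xi_{r-1,j}^{k+d_{ij}}(t-d_{ij}),\quad0\leq k\leq\ell_r+1.
\]
The signals on the right exist, because $k+d_{ij}\leq\ell_r+1+D=\ell_{r-1}$. In the induction on $r$, the factor $z^{d_{ij}}$ due to the shifted index cancels the delay. The transfer function to $\xi_{r,i}^k$ is therefore still $z^kp_{r,i}/\chi$, and the block triangular structure is unchanged. For the collecting network, transpose a broadcasting network designed for the delays $\bar d_{ij}=d_{ji}$. The proofs of Theorems \ref{thm1} and \ref{thm2} now apply with the new $\ell$ and $b$. \qed

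\subsection{Unknown Delays}

Knowledge of the delays, unlike knowledge of the graph, cannot be dispensed with. The obstruction is the one which gives a discrete-time process with a negative real unstable pole a delay margin of zero \cite{gm}. The next result shows that two-way communication does not remove it.

\begin{proposition}\label{unk}
Let $m=2$, let both arcs be present, and let $\lambda=-2$ in \eqref{ex}. No fixed-gain controller is stabilizing for both $(d_{12},d_{21})=(1,0)$ and $(d_{12},d_{21})=(0,1)$.
\end{proposition}

\pf{Proposition \ref{unk}} Conjugating the controller's matrix $\mathcal A(z)$ by $\text{diagonal}\{I,z^{d_{21}}I\}$ gives a matrix which depends on the delays only through $d_{12}+d_{21}=1$. Hence $\psi(z)=\det(zI-\mathcal A(z))$ is the same in both cases. Moreover, the transfer function from $y_1$ to $u_2$ is $z^{-d_{21}}g(z)/\psi(z)$, where $g$ is also the same in both cases. Both $\psi$ and $g$ are polynomials in $z$ and $z^{-1}$. If the controller has order $\nu$, then with $D=1$ the lifted characteristic polynomial is
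\[
z^\nu\big((z+2)\psi(z)-z^{-d_{21}}g(z)\big).
\]
Its value at $z=-2$ in the second case is $-1/2$ times its value in the first. But two real monic polynomials of equal degree, with all their zeros in the open unit disk, are nonzero and have the same sign at $-2$. \qed

\section{Concluding Remarks}

For a jointly controllable, jointly observable process, the designer of a linear time-invariant distributed controller needs to know only that the neighbor graph is constant and strongly connected. One controller then assigns the entire spectrum, whichever graph is present. If only a convergence rate is required, the set of participating agents may be unknown too, so long as it is adequate.

The controllers constructed here are far too large for practical use. They also rely on exact cancellation, and no margin has been established for link gains other than zero and one. In discrete time, the least worst-case order for scalar processes lies between constant multiples of $m^2$ and $m^{20}$. No effort was made to lower the latter exponent, and the true rate of growth remains open. It would also be of interest to know whether Theorem \ref{thm2} holds with order polynomial in $m$ and $n$, and whether Theorem \ref{thm3} has a continuous-time counterpart.

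\end{document}
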